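\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Breaking the Factor of Two for Welfare\\ in Repeated Matchings of Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the repeated matching model of Caragiannis and Narang, agents are matched to items in each of $T$ rounds, and the value of an item to an agent depends on how often she has had it before. They asked whether the maximum social welfare can be approximated within a constant factor when these values are non-negative but otherwise arbitrary. We give a randomized polynomial-time algorithm whose ratio, in expectation, is $1.984$. The method also gives ratio $1.994$ for demand matching in simple bipartite graphs with arbitrary capacities, where the best known ratio was $2+\epsilon$. The factor $2$ is a real barrier: if each agent's valuation may be the maximum of an explicit list of such valuations, then ratio $2$ is achievable and every smaller constant is NP-hard. Our main tool is a stability theorem for the knapsack problem, which shows that independent rounding can lose nearly half of the value only if nearly half of the value lies on a rare event. We also answer a second question of Caragiannis and Narang by showing that welfare maximization is APX-hard with two rounds.
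\end{abstract}

\section{Introduction}
Matching agents to items so as to maximize the total value is among the best understood allocation problems. Repeating the matching changes nothing as long as values stay fixed, because the best matching can be used every time. The problem becomes much richer once the value of an item depends on past use.

Think of engineering teams that share a set of test rigs, each team using one rig per week. One team needs a single week on a rig for a quick check. Another needs ten weeks for a certification and gains nothing from nine. A third gains something after two weeks and much more after twenty. A good schedule has to decide which of these projects to complete, and each decision uses up the time of both a team and a rig.

\citet{CN22} introduced a model of such situations, with $n$ agents, $n$ items and $T$ rounds. Agent $i$ obtains value $v_i(g,t)$ when she gets item $g$ for the $t$-th time. They showed that the \emph{social welfare}, the total value obtained, can be maximized efficiently if all values are non-increasing in $t$ or all are non-decreasing, and that the general problem is NP-hard for $T=3$. They asked whether a constant approximation ratio is possible for \emph{goods}, that is, for arbitrary non-negative values, and whether the problem is hard for $T=2$. The first question contains the equal-capacity case of bipartite \emph{demand matching} \citep{SV07}, in which each agent needs a prescribed number of rounds with an item to get any value from it. The best known ratio for bipartite demand matching is $2+\epsilon$ \citep{GP26}.

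\subsection{Our Contribution}
All our approximation algorithms are randomized and run in polynomial time. Their ratios refer to the expected value of the output.

Our main result is that the factor $2$ can be beaten. For repeated matchings of goods we obtain ratio $1.984$ (Theorem~\ref{thm:main}). For demand matching in simple bipartite graphs we obtain ratio $1.994$, with arbitrary capacities and even with several alternative demands per edge (Theorem~\ref{thm:general}). Both guarantees hold against the configuration linear program, whose integrality gap is therefore bounded away from $2$.

The margins are small, but they cross a computational threshold. Suppose that an agent's valuation may be the maximum of an explicit list of history-dependent valuations (an \emph{XOS} valuation). We prove that $2$ is then the exact threshold: ratio $2$ is achievable, and ratio $2-\epsilon$ is NP-hard for every constant $\epsilon>0$ (Theorem~\ref{thm:xos}). For the original model, we prove APX-hardness for $T=2$ and values in $\{0,1\}$ (Theorem~\ref{thm:two}).

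The known route to the factor $2$ is as follows. Each agent samples a bundle from the linear program, and each item solves a knapsack problem over the requests it receives. An item can indeed lose half of its value in this process. We show that this happens only for a specific reason: about half of the item's value must come from small requests that the linear program places on an event of low probability (Theorem~\ref{thm:stable}). With equal capacities, an optimal solution cannot have this structure on both sides of the market, so it suffices to try both sides as the requesting side. With arbitrary capacities it can. We then let vertices on both sides make their rare requests more often than the linear program prescribes.

\subsection{Related Work}
Much of the work on repeated allocation concerns fairness \citep{GKP20,CN22,ILNN24}. \citet{LNT25} study the maximin objective for repeated matchings. We know of no earlier study of approximation algorithms for social welfare in the general model of \citet{CN22}.

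\citet{SV07} introduced demand matching, proved it APX-hard in bipartite graphs, and gave ratios $2.764$ for bipartite graphs and $3.264$ for general graphs. \citet{P11} improved the latter to $3$, and \citet{PG26} study solutions that may exceed the capacities.

The closest work is that of \citet{GP26}, who obtain ratios $2+\epsilon$ and $3/2+\sqrt2+\epsilon$, respectively. They use the configuration linear program, which they call the knapsack intersection LP, together with a $(q,1/(1+q))$-balanced contention resolution scheme for the integral knapsack polytope. They also show that this balance is best possible. The relaxation, the basic rounding and its factor of $2$ in Section~\ref{sec:offers} should be credited to them. We give a self-contained analysis because we need its intermediate inequalities. Our new contributions are the stability theorem, its use to get below $2$, and the hardness results.

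Sampling configurations and resolving the conflicts afterwards is a standard method for welfare maximization \citep{DS06} and for generalized assignment \citep{FGMS11}. Our aim is similar to that of \citet{FV06}, who went beyond the factor $1-1/e$ that this method gives for generalized assignment and submodular welfare.

\subsection{Roadmap}
Section~\ref{sec:prelim} defines the problems, and Section~\ref{sec:two} treats two rounds. Section~\ref{sec:offers} develops the basic rounding procedure, which Section~\ref{sec:xos} shows to be optimal for XOS valuations. Section~\ref{sec:below} contains the stability theorem and the two algorithms with ratio below $2$. Section~\ref{sec:open} lists open problems.

\section{Notation and Preliminaries}\label{sec:prelim}
A repeated matching instance has a set $\A$ of $n$ agents, a set $\G$ of $n$ items, and $T$ rounds. The values $v_i(g,t)\geq0$, for $i\in\A$, $g\in\G$ and $t\in[T]$, are listed explicitly, so $T$ is at most the size of the input. A \emph{repeated matching} is a sequence of $T$ perfect matchings between $\A$ and $\G$. If it matches $i$ to $g$ in $N_{ig}$ rounds, then the value of agent $i$ is
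\[\sum_{g\in\G}\sum_{t=1}^{N_{ig}}v_i(g,t).\]
The social welfare is the sum of these values. We write $a^+=\max\{a,0\}$.

It suffices to find a non-negative integer matrix $N$ whose row and column sums are \emph{at most} $T$. We can raise its entries until all these sums equal $T$, which lowers no agent's value. By K\H{o}nig's theorem, the resulting matrix splits into $T$ perfect matchings in polynomial time. In our reductions, we make the numbers of agents and items equal by adding agents or items all of whose values are zero.

Welfare maximization is thus a special case of the following problem.

\begin{definition}[demand instance]
A demand instance is a simple bipartite graph with sides $\A$ and $\G$, a capacity $b_u>0$ for each vertex $u$, and a list of \emph{options} for each edge. An option $o$ has a weight $w_o\geq0$ and a demand $d_o>0$ that is at most the capacity of either endpoint. A \emph{configuration} of $u$ is a set of options on distinct edges at $u$, with total demand at most $b_u$. A \emph{solution} is a set of options that forms a configuration at every vertex. The goal is to find a solution of maximum weight.
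\end{definition}

For repeated matchings, all capacities equal $T$. For each $d\in[T]$, the edge $(i,g)$ has an option with demand $d$ and weight $\sum_{t\leq d}v_i(g,t)$. Bipartite demand matching is the case of arbitrary capacities and one option per edge. We write $o\in e$ if $o$ is an option of edge $e$, and $w(P)$ and $d(P)$ for the total weight and demand of a set $P$ of options.

\section{Maximizing Social Welfare in Two Rounds}\label{sec:two}
With one round, the problem is maximum-weight matching. A second round already rules out an approximation scheme, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:two}
Maximizing social welfare is APX-hard, even if $T=2$ and all values $v_i(g,t)$ belong to $\{0,1\}$.
\end{theorem}

\begin{proof}
We reduce from maximum independent set in graphs $H=(V,E)$ of maximum degree three, which is APX-hard \citep{AK00}. By Vizing's theorem, we can properly color the edges of $H$ with four colors in polynomial time. Merging the colors in pairs gives red and blue edges, with at most two of each color at every node.

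Call an agent--item pair \emph{short} if its two values are $(1,0)$, and \emph{long} if they are $(0,1)$. All pairs not mentioned below have values $(0,0)$.
\begin{itemize}
\item For each node $a\in V$, create an agent $i_a$ and an item $g_a$, which form a long pair.
\item For each red edge $\{a,a'\}$, join $i_a$ to $i_{a'}$ by a path through a new item, a new agent and another new item. Its four pairs are short, long, long and short, in this order.
\item For each blue edge $\{a,a'\}$, join $g_a$ to $g_{a'}$ in the same way, with the roles of agents and items exchanged.
\end{itemize}
Every agent and every item belongs to at most two short pairs. Hence a set of pairs can all yield their value if and only if no long pair in the set shares an agent or an item with another pair in the set. The graph of these conflicts is $H$ with every edge subdivided four times.

Subdividing an edge twice raises the independence number $\alpha$ by exactly one, and an independent set of the new graph is easily turned into one of the old graph at a loss of at most one node. So the maximum welfare is $\alpha(H)+2|E|$, and a repeated matching of welfare $k$ gives an independent set of size at least $k-2|E|$. Since $2|E|\leq3|V|\leq12\alpha(H)$, a $(1-\epsilon)$ fraction of the maximum welfare gives an independent set of size at least $(1-13\epsilon)\alpha(H)$.
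\end{proof}

\section{Computing Solutions from Offers}\label{sec:offers}
All our algorithms build a solution in the same way. Some vertices \emph{offer} a configuration, and the others \emph{receive}. On each edge that carries an offer, a receiver may use the offered option or any option of that edge with no larger demand. Among the configurations formed from these options, it accepts one of maximum weight. The accepted options form a solution, since the total demand at an offering vertex can only decrease.

\subsection{The Configuration Linear Program}\label{subsec:lp}
Offers are drawn from a solution of the following linear program (LP), in which $C$ ranges over the configurations of $u$:
\begin{align*}
\max\quad&\sum_o w_ox_o\\
\text{s.t.}\quad&x_o\leq\sum_{C\ni o}\lambda_{u,C}&&\text{for every vertex $u$ and option $o$ at $u$,}\\
&\sum_C\lambda_{u,C}\leq1&&\text{for every vertex $u$,}\\
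&x,\lambda\geq0.
\end{align*}
This is a relaxation of the problem. Its dual minimizes $\sum_u y_u$ over non-negative $y$ and $\pi$, subject to $\pi_{u,o}+\pi_{u',o}\geq w_o$ for every option $o$ of an edge $\{u,u'\}$, and $y_u\geq\sum_{o\in C}\pi_{u,o}$ for every configuration $C$ of $u$.

Separating the dual is a multiple-choice knapsack problem, and so is the task of a receiver. For repeated matchings, dynamic programming solves both exactly in polynomial time, and the ellipsoid method gives an optimal LP solution of polynomial support. For general demand instances, we use the approximation scheme of \citet{L79}. If it finds no violated constraint, then $(y/(1-\epsilon),\pi)$ is feasible. The standard approximate separation argument (see \citealp{FGMS11}) then gives an LP solution within any fixed factor $1-\epsilon'$ of the optimum.

We may assume that both families of constraints hold with equality. Missing probability goes to the empty configuration. An option with excess probability is deleted from configurations, which requires splitting at most one of them. Each $\lambda_u$ is then a distribution over configurations with marginals $x$. We put
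\[W=\sum_ow_ox_o\qquad\text{and}\qquad W_u=\sum_{o\text{ at }u}w_ox_o .\]
The numbers $W_u$ sum to $W$ on each side of the graph.

\subsection{Prices for a Knapsack}
For a set $R$ of options on distinct edges and a real $t\geq0$, let $K_R(t)$ be the maximum weight of a subset of $R$ with total demand at most $t$. We define the \emph{price} of $d$ units of room as
\[p^t_R(d)=\min_{d\leq r\leq t}\bigl(K_R(r)-K_R(r-d)\bigr),\]
with $p^t_R(d)=\infty$ if $d>t$. The \emph{surplus} of $o\in R$ is
\begin{equation}\label{eq:surplus}
\delta^t_o(R)=\bigl(w_o-p^t_{R-o}(d_o)\bigr)^+=\max_{0\leq r\leq t}\bigl(K_R(r)-K_{R-o}(r)\bigr).
\end{equation}
The two expressions agree because $K_R(r)=\max\{K_{R-o}(r),\,w_o+K_{R-o}(r-d_o)\}$ for $r\geq d_o$, and $K_R(r)=K_{R-o}(r)$ otherwise.

\begin{lemma}\label{lem:knapsack}
For all $R$, $t$, $d$ and $j\in R$, we have $p^t_{R-j}(d)\leq p^t_R(d)$. Moreover, $\sum_{o\in R}\delta^t_o(R)\leq K_R(t)$.
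\end{lemma}

\begin{proof}
For the first claim, assume $d\leq t$. Let $r$ attain $p^t_R(d)$, and fix a set that attains $K_R(r-d)$. If this set omits $j$, then $K_{R-j}(r-d)=K_R(r-d)$ and $K_{R-j}(r)\leq K_R(r)$, as required. If it contains $j$, then $r'=r-d_j$ is at least $d$, and
\[K_{R-j}(r'-d)\geq K_R(r-d)-w_j,\qquad K_{R-j}(r')\leq K_R(r)-w_j.\]
The claim follows by subtraction.

We prove the second claim, for all $t$, by induction on $|R|$. It is trivial for $R=\varnothing$. Otherwise, choose for each $o\in R$ a maximizer $r_o$ in \eqref{eq:surplus}, and let $r=r_j$ be the largest of these numbers. For $o\neq j$, we have $\delta^t_o(R)=\delta^r_o(R)\leq\delta^r_o(R-j)$ by the first claim. By induction, these surpluses sum to at most $K_{R-j}(r)$. Adding $\delta^t_j(R)=K_R(r)-K_{R-j}(r)$ gives at most $K_R(r)\leq K_R(t)$.
\end{proof}

Now fix a vertex $u$, and let $R$ be a \emph{random pool}: each edge at $u$ independently contributes at most one option, and option $o$ is contributed with probability $y_o$. Let $R_{-e}$ be the pool without the contribution of edge $e$. For every edge $e$ at $u$ and every $o\in e$, define
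\begin{align*}
\Phi(t)&=\E K_R(t),&\sigma^t_o&=\E\bigl(w_o-p^t_{R_{-e}}(d_o)\bigr)^+,\\
\Phi_{-e}(t)&=\E K_{R_{-e}}(t),&M^t_e&=\sum_{o\in e}y_o\sigma^t_o.
\end{align*}
The function $\Phi$ is non-decreasing, $\Phi(0)=0$, and $0\leq\sigma^t_o\leq w_o$. The \emph{charge} of a set $P$ of options at $u$ is $c^t(P)=\sum_{o\in P}(w_o-\sigma^t_o)$.

\begin{lemma}\label{lem:pool}
Every random pool satisfies the following, for all $0\leq\ell\leq r\leq t$.
\begin{enumerate}
\item[(i)] $\sum_eM^t_e\leq\Phi(t)$.
\item[(ii)] $\Phi(r)-\Phi_{-e}(r)\leq M^t_e$ for every edge $e$.
\item[(iii)] If $d(P)\leq r-\ell$, then $c^t(P)\leq\Phi(r)-\Phi(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence, $M^t_e$ is the expected surplus of the option contributed by $e$, counted as zero if there is none. So (i) follows from Lemma~\ref{lem:knapsack}, and (ii) from \eqref{eq:surplus}. For (iii), place the options of $P$ in consecutive intervals $[r_o-d_o,r_o]$, starting at $\ell$. For $o\in e$, Lemma~\ref{lem:knapsack} gives
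\[w_o-\sigma^t_o\leq\E\,p^t_{R_{-e}}(d_o)\leq\E\,p^t_R(d_o)\leq\Phi(r_o)-\Phi(r_o-d_o).\]
The sum over $P$ telescopes.
\end{proof}

\begin{corollary}\label{cor:basic}
Let $k>0$ and $0\leq x'\leq x$, where $x$ is an LP solution. If a random pool at $u$ has probabilities $y=kx'$, then
\[\Phi(b_u)\geq\frac{k}{k+1}\sum_{o\text{ at }u}w_ox'_o .\]
\end{corollary}

\begin{proof}
Take $t=b_u$. By Lemma~\ref{lem:pool}(i), $\sum_ox'_o\sigma^t_o\leq\Phi(t)/k$. By (iii), $\sum_ox'_o(w_o-\sigma^t_o)\leq\E_{C\sim\lambda_u}c^t(C)\leq\Phi(t)$. Add the two inequalities.
\end{proof}

For $k\leq1$, this corresponds to the contention resolution bound of \citet{GP26}. We will also use it with $k=4$.

\section{Is the Factor of Two Optimal?}\label{sec:xos}
When the agents offer, Corollary~\ref{cor:basic} uses almost nothing about their valuations. In this section, we show that no algorithm that is equally general can do better.

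\begin{definition}[XOS valuation]
An XOS valuation of agent $i$ is an explicit list of non-negative tables $v_i^1,v_i^2,\dots$ on $\G\times[T]$. Her value for a repeated matching is $\max_j\sum_{g\in\G}\sum_{t=1}^{N_{ig}}v_i^j(g,t)$.
\end{definition}

\begin{theorem}\label{thm:xos}
For XOS valuations, a randomized polynomial-time algorithm obtains at least half of the maximum social welfare in expectation. For every constant $\epsilon>0$, approximating the maximum within a factor of $2-\epsilon$ is NP-hard.
\end{theorem}

The hardness rests on the following result. It is the main theorem of \citet{C16}, applied to the balanced pairwise independent subgroup of $\mathbb{Z}_L^k$ formed by the $kL$ affine functions from $\mathbb{Z}_L^r$ to $\mathbb{Z}_L$.

\begin{theorem}[\citealp{C16}]\label{thm:chan}
Fix a prime $L$, a power $k=L^r\geq3$, and $\zeta>0$. Consider systems of constraints of total weight $1$, each on $k$ distinct variables with domain $\mathbb{Z}_L$. It is NP-hard to distinguish the systems in which some assignment satisfies weight at least $1-\zeta$ from those in which every assignment satisfies weight at most $kL\cdot L^{-k}+\zeta$.
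\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
For the algorithm, give edge $(i,g)$ one option for each demand $d\in[T]$ and each table $j$, with weight $\sum_{t\leq d}v_i^j(g,t)$. Allow an agent only those configurations whose options come from a single table. The LP is still a relaxation, and its dual is separated by one dynamic program per item and per table. Each agent $i$ independently offers a configuration drawn from $\lambda_i$, and each item accepts a best feasible subset of the options offered to it. By Corollary~\ref{cor:basic} with $k=1$, the expected accepted weight is at least $W/2$. The value of each agent is at least the weight of her accepted options.

For the hardness, fix $\theta\in(0,1)$, a prime $L\geq1/\theta$, and a power $k\geq3$ of $L$ with $\theta e^{\theta^2k/4}>kL+1$. Let $\zeta=\min\{\theta,L^{-k}\}$. Take a system as in Theorem~\ref{thm:chan}, with $m$ constraints. Constraint $c$ has weight $\mu_c$, and we let $\mu(y)$ be the total weight of the constraints that contain variable $y$. We build an instance with $T=km$ rounds.
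\begin{itemize}
\item There is an item $(y,a)$ for every variable $y$ and every $a\in\mathbb{Z}_L$.
\item Each item $(y,a)$ has a \emph{resident} agent, who has value $\mu(y)$ for her $T$-th round with it.
\item Each constraint $c$ has a \emph{visitor} agent, with one table for each assignment $\tau$ to the variables of $c$ that satisfies $c$. This table gives value $L\mu_c$ to her first round with each item $(y,\tau(y))$, $y\in c$.
\end{itemize}
All other values are zero. Put $Z=kL$. This is the total value available to the residents, and also to the visitors.

Suppose that an assignment $\tau$ satisfies weight at least $1-\zeta$. Give the visitor of each satisfied constraint $c$ one round with each item $(y,\tau(y))$, $y\in c$. Give every item $(y,a)$ with $a\neq\tau(y)$ to its resident in all rounds. The welfare is at least $(1-\zeta)Z+(1-1/L)Z\geq(2-2\theta)Z$.

Conversely, consider a repeated matching of welfare more than $(1+2\theta)Z$. Let $U$ be the set of items that do not stay with their resident in all rounds. Define
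\[h(y,a)=\mathbf{1}[(y,a)\in U]-\frac{|\{a':(y,a')\in U\}|}{L}.\]
Then $|h(y,a)|\leq1$ and $\sum_ah(y,a)=0$. Visitors use only items of $U$, and the residents of these items get no value. Hence the welfare is at most
\[Z+L\sum_c\mu_c\max_{\tau\text{ satisfies }c}\ \sum_{y\in c}h(y,\tau(y)).\]
Each maximum is at most $k$. Therefore the constraints whose maximum is at least $\theta k$ have total weight at least $\theta$.

Now set each variable $y$ independently to $a$ with probability $(1+\theta h(y,a)/2)/L$. Since $\ln(1+s)\geq s-s^2$ for $|s|\leq1/2$, each of these constraints is satisfied with probability at least
\[L^{-k}\exp\bigl(\theta^2k/2-\theta^2k/4\bigr).\]
So some assignment satisfies weight at least $\theta e^{\theta^2k/4}L^{-k}>kL\cdot L^{-k}+\zeta$. It is thus NP-hard to distinguish maximum welfare at least $(2-2\theta)Z$ from maximum welfare at most $(1+2\theta)Z$. The theorem follows by taking $\theta$ small.
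\end{proof}

\section{Going Below the Factor of Two}\label{sec:below}
We return to demand instances and to the valuations of Section~\ref{sec:prelim}. Section~\ref{subsec:stable} finds the structure that is present whenever a receiver loses nearly half of its value. We exploit it for repeated matchings in Section~\ref{subsec:equal}, and for arbitrary capacities in Section~\ref{subsec:general}.

\subsection{When Does a Receiver Lose Half?}\label{subsec:stable}
Consider an item with two configurations. With probability $1-\eta$, it spends all $T$ rounds with one agent, for weight $1$. With probability $\eta$, it spends one round with each of $T$ other agents, for weight $1/(\eta T)$ each. Its LP value is $2-\eta$. If $\eta$ is small and $\eta T$ is large, independent offers almost always bring about $\eta T$ one-round requests, of total weight about $1$. None of them can be combined with the long request, so the item accepts weight about $1$.

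In this example, half of the value comes from small demands that occur on a rare event. We prove that every bad example has this feature.

Fix a feasible LP solution and a vertex $u$. Call an option at $u$ \emph{small} if its demand is at most $b_u/2$, and \emph{large} otherwise. Let $C$ be drawn from $\lambda_u$, let $P$ be the set of small options in $C$, and put $S_u=\E\,w(P)$. Events may depend on $C$ and on auxiliary randomness, and $\E[X;Q]$ stands for $\E[X\mathbf{1}_Q]$. Let $F_u$ be the expected weight that $u$ accepts when every neighbor $u'$ independently offers a configuration drawn from $\lambda_{u'}$. The \emph{excess} of $u$ is
\[\Delta_u=2F_u-W_u.\]
It is non-negative by Corollary~\ref{cor:basic}.

\begin{theorem}[stability]\label{thm:stable}
For every vertex $u$,
\begin{equation}\label{eq:stable1}
S_u\geq W_u/2-2\Delta_u.
\end{equation}
Moreover, for every $\eta\in(0,1)$, there is an event $Q_u$ of probability $\eta$ such that $H_u=\E[w(P);Q_u]$ satisfies
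\begin{equation}\label{eq:stable2}
S_u-H_u\leq(14+1/\eta)\Delta_u.
\end{equation}
\end{theorem}

We prove the theorem through two lemmas. Scale the demands so that $b_u=1$. For each edge $e$ at $u$, let $\beta_e$ be the sum of $x_o$ over the large options $o\in e$. A configuration has at most one large option, so $\sum_e\beta_e\leq1$.

We generate the offer on $e$ from two independent draws. The \emph{large draw} returns each large option $o\in e$ with probability $x_o$, and otherwise nothing. The \emph{small draw} returns each small option $o\in e$ with probability $y_o=x_o/(1-\beta_e)$, and otherwise nothing. If $\beta_e=1$, we set $y_o=0$, so that $x_o=(1-\beta_e)y_o$ holds for all small options. The offer is the large draw if there is one, and the small draw otherwise. This gives the correct distribution.

Let $R$ be the pool of all small draws. From now on, $\Phi$, $\sigma$, $M$ and $c$ refer to this pool. The pool is independent of the large draws. Furthermore, $u$ may use \emph{every} option of $R$, since each one is either the offer on its edge or has a smaller demand than that offer.

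Let $z=1-d_o$ if $C$ contains a large option $o$, and $z=1$ otherwise. Then $d(P)\leq z$. Define
\[\Gamma=\E\,\Phi(z),\qquad
\xi=\sum_e\ \sum_{\text{large }o\in e}x_o\bigl(\Phi(1-d_o)-\Phi_{-e}(1-d_o)\bigr),\qquad
\gamma=\Phi(1)+\Gamma-\xi-S_u.\]
The term $\xi$ accounts for the fact that an edge cannot supply a large and a small option at once. Note that $0\leq\xi\leq\Gamma$.

\begin{lemma}\label{lem:large}
For every $\kappa\in[0,5/8]$, we have $F_u\geq(1-\kappa)\Phi(1)+\kappa(W_u-S_u+\Gamma-\xi)$.
\end{lemma}

\begin{proof}
Suppose that $u$ looks at the large draws first. It can take a best feasible subset of $R$, which has expected weight $\Phi(1)$. Alternatively, it can take a drawn large option $o\in e$ together with a best subset of $R_{-e}$ of demand at most $1-d_o$. Put
\[a_o=w_o+\Phi_{-e}(1-d_o)-\Phi(1),\]
and let $Y$ be the maximum of $a_o^+$ over the drawn large options, or zero if there are none. By independence, $F_u\geq\Phi(1)+\E Y$.

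For $s\geq0$, let $m(s)\leq1$ be the sum of $x_o$ over the large options with $a_o>s$. Draws on different edges are independent, so $\Pr[Y>s]\geq1-\exp(-m(s))\geq\frac58m(s)$. Integration over $s$ gives
\[\E Y\geq\frac58\sum_{\text{large }o}x_oa_o^+\geq\kappa\sum_{\text{large }o}x_oa_o=\kappa\bigl(W_u-S_u+\Gamma-\xi-\Phi(1)\bigr).\]
The last step uses $\sum_{\text{large }o}x_o(\Phi(1-d_o)-\Phi(1))=\Gamma-\Phi(1)$.
\end{proof}

Taking $\kappa=1/2$ shows that $\gamma\leq\Delta_u$. The next lemma is the central step. It says that if $\gamma$ is small, then the room $z$ is rarely worth much.

\begin{lemma}\label{lem:tail}
We have $\gamma\geq0$ and $\E\bigl(\Phi(z)-7\gamma\bigr)^+\leq\gamma$.
\end{lemma}

\begin{proof}
We compare a lower bound on the expected charge of $P$ with several upper bounds. Let $t\in[1/2,1]$. Every large option has $1-d_o<t$, so Lemma~\ref{lem:pool}(ii) gives $\xi\leq\sum_e\beta_eM^t_e$. Together with Lemma~\ref{lem:pool}(i), this yields
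\[\sum_{\text{small }o}x_o\sigma^t_o=\sum_e(1-\beta_e)M^t_e\leq\Phi(t)-\xi.\]
Consequently,
\begin{equation}\label{eq:charge}
\E\,c^t(P)\geq S_u+\xi-\Phi(t)=\Gamma-\gamma+\Phi(1)-\Phi(t).
\end{equation}
By Lemma~\ref{lem:pool}(iii), $c^1(P)\leq\Phi(z)$. So \eqref{eq:charge} with $t=1$ shows that $\gamma\geq0$.

Next, fix $C$ and split $P$ into three possibly empty parts, each of demand at most $1/2$. To do so, list the options of $P$ in any order, and take the longest prefix of demand at most $1/2$, the next option, and the rest. Name the parts so that $d(P_1)\geq d(P_2)\geq d(P_3)$. Then $d(P_3)\leq1/3$ and $d(P_2)+d(P_3)\leq2/3$. Applying Lemma~\ref{lem:pool}(iii) to each of $P_1$ and $P_2$ with the interval $[1/2,1]$, and to $P_3$ with $[2/3,1]$, we get
\begin{equation}\label{eq:cap}
c^1(P)\leq\Lambda:=2\bigl(\Phi(1)-\Phi(1/2)\bigr)+\bigl(\Phi(1)-\Phi(2/3)\bigr).
\end{equation}

To bound $\Lambda$, lay out the three parts in consecutive intervals starting at $0$, seven times over. Use the order $(P_1,P_2,P_3)$ three times, $(P_2,P_3,P_1)$ twice, and $(P_3,P_2,P_1)$ twice. Of the seven intervals occupied by any one part, two lie in $[0,1/2]$ and a third lies in $[0,2/3]$. Apply Lemma~\ref{lem:pool}(iii) with $t=1/2$ to the first two, with $t=2/3$ to the third, and with $t=1$ to the remaining four. In each layout, the increments of $\Phi$ add up to $\Phi(d(P))\leq\Phi(z)$. Hence
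\[2c^{1/2}(P)+c^{2/3}(P)+4c^1(P)\leq7\Phi(z).\]
Taking expectations and using \eqref{eq:charge}, we obtain $7(\Gamma-\gamma)+\Lambda\leq7\Gamma$, that is, $\Lambda\leq7\gamma$.

By \eqref{eq:cap}, we now have $c^1(P)\leq\min\{\Phi(z),7\gamma\}$. Using \eqref{eq:charge} with $t=1$ once more,
\[\Gamma-\gamma\leq\E\min\{\Phi(z),7\gamma\}=\Gamma-\E\bigl(\Phi(z)-7\gamma\bigr)^+.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Apply Lemma~\ref{lem:large} with $\kappa=5/8$. Since $\Gamma-\xi\geq0$ and $\gamma\geq0$,
\[F_u\geq\tfrac38\bigl(\Phi(1)+\Gamma-\xi\bigr)+\tfrac58(W_u-S_u)\geq\tfrac58W_u-\tfrac14S_u.\]
This rearranges to \eqref{eq:stable1}.

Let $Q_u$ be an event of probability $\eta$ on which $z$ is largest, with ties broken at random. There is a threshold $t\in[0,1]$ such that $z\geq t$ on $Q_u$ and $z\leq t$ on its complement $\overline{Q}_u$. On $\overline{Q}_u$, Lemma~\ref{lem:pool}(iii) gives $w(P)\leq\sum_{o\in P}\sigma^t_o+\Phi(z)$. As $x_o\leq y_o$ for small options, Lemma~\ref{lem:pool}(i) implies
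\[S_u-H_u=\E[w(P);\overline{Q}_u]\leq\Phi(t)+\E[\Phi(z);\overline{Q}_u].\]
Put $X=(\Phi(z)-7\gamma)^+$. On $Q_u$ we have $\Phi(t)\leq\Phi(z)\leq7\gamma+X$, so the first term on the right is at most $7\gamma+\E[X;Q_u]/\eta$. The second term is at most $7\gamma+\E[X;\overline{Q}_u]$. By Lemma~\ref{lem:tail}, their sum is at most $(14+1/\eta)\gamma$. Since $\gamma\leq\Delta_u$, this proves \eqref{eq:stable2}.
\end{proof}

\subsection{Repeated Matchings}\label{subsec:equal}
Algorithm~\ref{alg:sides} lets each side make the offers once and keeps the better outcome. To compute a repeated matching, we run it on an \emph{optimal} LP solution and convert the result as in Section~\ref{sec:prelim}.

\begin{algorithm}[!ht]
\KwIn{A demand instance and an LP solution $(x,\lambda)$}
\KwOut{A solution}
\ForEach{side $U\in\{\A,\G\}$}{
every $u\in U$ independently offers a configuration drawn from $\lambda_u$\;
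every vertex outside $U$ accepts a best configuration allowed by its offers\;
}
\Return the heavier of the two solutions\;
\caption{Offers from each side in turn}\label{alg:sides}
\end{algorithm}

Write $\Delta=\sum_u\Delta_u$. Here and below, sums over $u$ range over both sides, so that $\sum_uW_u=2W$. The expected weight returned by Algorithm~\ref{alg:sides} is at least
\begin{equation}\label{eq:sides}
\frac12\sum_uF_u=\frac W2+\frac\Delta4.
\end{equation}

\begin{theorem}\label{thm:main}
For every repeated matching instance with goods, Algorithm~\ref{alg:sides}, run on an optimal LP solution, gives in polynomial time a repeated matching whose expected social welfare is at least $\frac{371}{736}$ of the LP optimum. In particular, its approximation ratio is less than $1.984$.
\end{theorem}

\begin{proof}
The running time was discussed in Section~\ref{subsec:lp}. All capacities are equal, so an option is small at one endpoint exactly when it is small at the other. Let $S=\sum_{\text{small }o}w_ox_o$, so that $\sum_uS_u=2S$. Summing \eqref{eq:stable1} gives
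\begin{equation}\label{eq:Slower}
S\geq W/2-\Delta.
\end{equation}

Apply Theorem~\ref{thm:stable} with $\eta=1/8$. For a small option $o$ at $u$, let $x^u_o\leq x_o$ be the probability that $Q_u$ occurs and $o$ belongs to the configuration of $u$. For a small option $o$ of edge $(i,g)$, put $\widetilde{x}_o=8\min\{x^i_o,x^g_o\}$, and put $\widetilde{x}_o=0$ for large options. Conditioning each $\lambda_u$ on $Q_u$ gives a distribution whose marginals are at least $\widetilde{x}$. So $\widetilde{x}$ is feasible for the LP, and the optimality of $x$ implies $\sum_ow_o\widetilde{x}_o\leq W$.

For every small option, $x^i_o+x^g_o\leq x_o+\widetilde{x}_o/8$. Hence $\sum_uH_u\leq S+W/8$. Summing \eqref{eq:stable2} now gives
\[S-W/8\leq\sum_u(S_u-H_u)\leq22\Delta.\]
Together with \eqref{eq:Slower}, this yields $23\Delta\geq3W/8$. By \eqref{eq:sides}, the expected welfare is at least $W/2+3W/736=371W/736$.
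\end{proof}

\subsection{Arbitrary Capacities}\label{subsec:general}
When capacities differ, an option can be small at one endpoint and large at the other. The rare events of the two sides may then involve disjoint sets of options, and the last proof breaks down.

Algorithm~\ref{alg:rare} handles this situation. If much of the value of a vertex lies on a rare event, the vertex can offer those configurations several times more often than the LP does, and still be a receiver most of the time. The algorithm ignores the two sides, so it collects value from the rare events of both.

\begin{algorithm}[!ht]
\KwIn{A demand instance and an LP solution $(x,\lambda)$}
\KwOut{A solution}
\ForEach{vertex $u$, independently}{
let $Q^*_u$ be an event of probability $1/24$ under $\lambda_u$ on which $w(C)$ is largest\;
with probability $1/6$, let $u$ offer a configuration drawn from $\lambda_u$ conditioned on $Q^*_u$\;
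}
every vertex that was not chosen to offer accepts a best configuration allowed by its offers\;
\Return the accepted options\;
\caption{Offers from rare events}\label{alg:rare}
\end{algorithm}

\begin{theorem}\label{thm:general}
For every demand instance and every feasible LP solution of value $W$, the better of the outputs of Algorithms~\ref{alg:sides} and~\ref{alg:rare} has expected weight at least $\frac{162}{323}W$. Consequently, demand instances, and in particular demand matching in simple bipartite graphs, have a randomized polynomial-time $1.994$-approximation algorithm.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:stable} with $\eta=1/24$. Inequalities \eqref{eq:stable1} and \eqref{eq:stable2} give $H_u\geq W_u/2-40\Delta_u$. For every option $o$ at $u$, let $x^u_o\leq x_o$ now be the probability that $Q^*_u$ occurs and $o$ belongs to the configuration of $u$. By the choice of $Q^*_u$,
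\begin{equation}\label{eq:rare}
\sum_u\sum_{o\text{ at }u}w_ox^u_o=\sum_u\E[w(C);Q^*_u]\geq\sum_uH_u\geq W-40\Delta.
\end{equation}

In Algorithm~\ref{alg:rare}, vertex $u$ offers option $o$ with probability $\frac16\cdot24x^u_o=4x^u_o$. Each vertex is a receiver with probability $5/6$, independently of its neighbors. The graph is simple, so the offers of these neighbors form a random pool. Apply Corollary~\ref{cor:basic} at each receiver, with $k=4$ and with $x'_o=x^u_o$ for the options on its edge to neighbor $u$. Summing over all vertices and using \eqref{eq:rare}, we find that Algorithm~\ref{alg:rare} has expected weight at least
\[\frac56\cdot\frac45\,(W-40\Delta)=\frac23(W-40\Delta).\]

Let $\mathrm{ALG}$ be the expected weight of the better output. By \eqref{eq:sides} and the last bound,
\[323\,\mathrm{ALG}\geq320\Bigl(\frac W2+\frac\Delta4\Bigr)+3\cdot\frac23(W-40\Delta)=162\,W.\]
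This argument did not use the optimality of $x$. For a polynomial running time, we solve both the LP and the receivers' knapsack problems within a factor of $1-\epsilon$. Since $323/162<1.994$, a sufficiently small constant $\epsilon$ gives the stated ratio.
\end{proof}

\section{Open Problems}\label{sec:open}
For XOS valuations, the approximation threshold is $2$. For the valuations of \citet{CN22} with goods, we have placed it strictly between $1$ and $2$, but we have not determined it, and we do not expect our constants to be tight. What is the integrality gap of the configuration LP for repeated matchings? Is it smaller than for arbitrary capacities? Can ratio $e/(e-1)$ be reached, as for generalized assignment? Is there a deterministic algorithm with ratio below $2$? It would also be interesting to know which classes of valuations between the two studied here allow a ratio below $2$, and what the best ratio is for a small fixed number of rounds.

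\begin{thebibliography}{99}
\bibitem[Alimonti and Kann(2000)]{AK00}
P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237:123--134, 2000.

\bibitem[Caragiannis and Narang(2022)]{CN22}
I.~Caragiannis and S.~Narang. Repeatedly matching items to agents fairly and efficiently. arXiv:2207.01589, 2022.

\bibitem[Chan(2016)]{C16}
S.~O. Chan. Approximation resistance from pairwise-independent subgroups. \emph{Journal of the ACM}, 63(3), Article 27, 2016.

\bibitem[Dobzinski and Schapira(2006)]{DS06}
S.~Dobzinski and M.~Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In \emph{SODA}, 2006.

\bibitem[Feige and Vondr\'ak(2006)]{FV06}
U.~Feige and J.~Vondr\'ak. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. In \emph{FOCS}, 2006.

\bibitem[Fleischer et~al.(2011)]{FGMS11}
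L.~Fleischer, M.~X. Goemans, V.~S. Mirrokni, and M.~Sviridenko. Tight approximation algorithms for maximum separable assignment problems. \emph{Mathematics of Operations Research}, 36(3):416--431, 2011.

\bibitem[Goemans and Pan(2026)]{GP26}
M.~X. Goemans and Y.~Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.

\bibitem[Gollapudi et~al.(2020)]{GKP20}
S.~Gollapudi, K.~Kollias, and B.~Plaut. Almost envy-free repeated matching in two-sided markets. arXiv:2009.09336, 2020.

\bibitem[Igarashi et~al.(2024)]{ILNN24}
A.~Igarashi, M.~Lackner, O.~Nardi, and A.~Novaro. Repeated fair allocation of indivisible items. In \emph{AAAI}, 2024.

\bibitem[Lawler(1979)]{L79}
E.~L. Lawler. Fast approximation algorithms for knapsack problems. \emph{Mathematics of Operations Research}, 4(4):339--356, 1979.

\bibitem[Lim et~al.(2025)]{LNT25}
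E.~Lim, T.~Y. Neoh, and N.~Teh. Fairness in repeated matching: A maximin perspective. arXiv:2510.04624, 2025.

\bibitem[Pan and Goemans(2026)]{PG26}
Y.~Pan and M.~X. Goemans. Bicriteria approximation algorithms for demand matching. arXiv:2608.04223, 2026.

\bibitem[Parekh(2011)]{P11}
O.~Parekh. Iterative packing for demand and hypergraph matching. In \emph{IPCO}, 2011.

\bibitem[Shepherd and Vetta(2007)]{SV07}
F.~B. Shepherd and A.~Vetta. The demand-matching problem. \emph{Mathematics of Operations Research}, 32(3):563--578, 2007.
\end{thebibliography}

\end{document}
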